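# Contraction and Global Near-Optimality of Single-Iteration Nonconvex MPC for Contracting Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes model predictive control (MPC) that performs a fixed number of projected gradient steps per sample, starting from the shifted plan. The plant is discrete-time, nonlinear, and contracting, and the inputs lie in a convex set. The plant and the stage cost have bounded first and second derivatives, but the cost need not be convex. We prove that the closed loop is contracting at every horizon whenever the optimizer is *slower* than an explicit threshold. A scalar example shows that the threshold cannot be improved. For a bounded state set, box constraints, and exact forecasts, we then show that one dithered gradient step per sample keeps contraction and brings the expected average cost within any $\varepsilon$ of the global optimum. This requires a small step size and a long horizon; our bound on the horizon is exponential in $\varepsilon^{-2}\log(1/\varepsilon)$. For uniformly strongly convex problems with bounded inputs and exact forecasts, a small step without dither gives an asymptotic error that is exponentially small in the horizon.

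## I. INTRODUCTION

Real-time MPC spreads its optimization over the sampling instants, so the plant and the optimizer form one dynamical system [1], [2]. Contraction [3] is a natural requirement on this system, especially in economic and time-varying problems, where the limiting trajectory is not known in advance.

Shima, Ito, and Miyano [4] derived matrix inequalities for contraction of MPC based on the continuation method. They assume a strongly convex cost, no constraints, and a contracting optimally controlled loop. Suboptimality is treated as a perturbation that this loop must tolerate. They leave open the constrained case and the design of MPC for which the optimal loop contracts.

For nonconvex costs, the optimal loop may have several equilibria, so there may be no contraction to inherit. This paper shows that suboptimality can *produce* contraction. Gradient iterations spread a perturbation along the horizon at a finite speed, while the horizon advances by one stage per sample. If the horizon is the faster of the two, the perturbation is left behind, even if the optimizer itself is unstable. Accuracy is then obtained from the horizon, because each input is updated at every sample from its creation until it is applied.

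Our results concern contracting discrete-time plants with bounded derivatives and convex input constraints.

1. Below a critical optimizer speed, the closed loop is contracting for every horizon and every forecast, with no convexity of the cost (Theorem 1).
2. For a bounded state set, box constraints, and exact forecasts, one small dithered step per sample is both contracting and globally near-optimal in expected average cost, provided the horizon is long enough (Theorem 2).
3. For uniformly strongly convex costs, bounded inputs, and exact forecasts, one small step without dither approaches the optimal input up to an error exponentially small in the horizon (Theorem 3).
4. The critical speed is exact in the worst case (Theorem 4).

Section II describes the controller. Section III states and proves the first three results. Section IV proves the fourth with an example.

### A. Related Work

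Contraction of exactly solved MPC of linear plants is certified by linear matrix inequalities in [5]. Nonconvex regularizers are allowed there if the optimal control problem has a unique stationary point. Single-iteration MPC is studied in [6] for a contractive optimizer, under either fast sampling or a small-gain condition. Fast sampling is also used in [7]. Our optimizer need not be contractive, and it must be slow.

For nonconvex problems, [8] proves stabilization by stationary points under a matching condition, and [9] proves convergence of the optimality residuals of a real-time iteration. Near-optimality of economic MPC without terminal constraints is proved in [10] for globally solved problems. To our knowledge, neither horizon-independent contraction nor global near-optimality was known for single-iteration MPC with general nonconvex costs.

Several ideas below have precedents.

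- The use of the horizon as an iteration counter appears in [11], [12] for convex problems and in [13] for a local Newton scheme. Theorem 3 is a nonlinear, constrained counterpart of those results.
- Slow optimizers are standard in steady-state feedback optimization [14].
- Our exponential weights come from the theory of convective instability [15], and the threshold has the form of a spreading speed [16].
- The dither is Langevin noise [17]. Its analysis uses the interpolation argument of [18] and a blockwise free-energy argument in the spirit of [19].

### B. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[v^1;\dots;v^k]$ for concatenation. The oscillation of a function is its supremum minus its infimum. The letter $c$ denotes a positive constant that may change between occurrences. It depends only on the input dimension and on the bounds assumed in the statement at hand. It never depends on the horizon, the step size, the dither intensity, or the signals.

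## II. PRELIMINARIES

### A. Contraction

**Definition 1.** The system $s(t+1)=\Psi(s(t),t)$ is *contracting with factor* $\gamma\in(0,1)$ if there are a norm and a constant $C_0$ such that any two solutions satisfy

$$\|s(t)-s'(t)\|\le C_0\gamma^{t-t_0}\|s(t_0)-s'(t_0)\|,\qquad t\ge t_0. \tag{1}$$

In that case $\sup_{j\ge0}\gamma^{-j}\|s(t+j)-s'(t+j)\|$ is a metric. It is uniformly equivalent to the norm and shrinks by $\gamma$ at every step.

If $\Psi$ is continuously differentiable on a Euclidean space, let $\Phi_j$ be the Jacobian of the $j$-step map and take $\gamma_1\in(\gamma,1)$. Then $M=\sum_{j\ge0}\gamma_1^{-2j}\Phi_j^\top\Phi_j$ is bounded and uniformly positive definite, and

$$\Phi_1^\top M(\Psi(s,t),t+1)\Phi_1\preceq\gamma_1^2M(s,t).$$

This is the discrete-time form of the inequality sought in [4].

### B. Problem Settings

Consider the plant

$$x(t+1)=f(x(t),u(t),w(t)),$$

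with stage cost $\ell(x,u,w)$. The state and input lie in closed convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, and $f$ maps into $\mathcal X$. The signal $w$ takes values in an arbitrary set $\mathcal W$ and represents prices, references, or disturbances.

**Assumption 1.** There are $C\ge1$ and $\rho\in(0,1)$ such that $|A_{k-1}\cdots A_j|\le C\rho^{k-j}$ along every trajectory, for all sequences in $\mathcal U$ and $\mathcal W$. Here $A_k$ is $\partial f/\partial x$ at step $k$.

**Assumption 2.** The functions $f$ and $\ell$ are twice continuously differentiable in $(x,u)$. Their first and second derivatives are bounded on $\mathcal X\times\mathcal U\times\mathcal W$.

Assumption 1 holds if the plant contracts in a Riemannian metric that is bounded above and below. It also holds for the Euler model in the example of [4], whose Jacobian is bounded and triangular with diagonal entries in $[1/4,3/4]$.

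Given an initial state $x$, inputs $v=[v^0;\dots;v^{T-1}]$, and a signal sequence, let $x^k$ be the resulting states and define

$$J_T(x,v)=\sum_{k=0}^{T-1}\ell(x^k,v^k,w^k).$$

We write $\nabla_iJ_T$ for the gradient with respect to $v^i$.

### C. Suboptimal MPC

The controller stores a plan $U=[u^0;\dots;u^{h-1}]\in\mathcal U^h$. Let $\zeta(U,x,t)$ be the gradient of $J_h(x,U)$ with respect to $U$, computed with a forecast $w(t|t),\dots,w(t+h-1|t)\in\mathcal W$. Forecasts are *exact* if $w(k|t)=w(k)$. There is no terminal cost or terminal constraint.

At time $t$, the controller sets $U_0=U(t)$ and performs $\nu\ge1$ iterations with step size $\alpha>0$:

$$U_{r+1}=\Pi\big(U_r-\alpha\,\zeta(U_r,x(t),t)+\xi_r(t)\big),\qquad r=0,\dots,\nu-1. \tag{2}$$

Here $\Pi$ applies a nonexpansive map $\mathbb R^m\to\mathcal U$, such as the Euclidean projection, to each block. The dither $\xi_r(t)$ may be zero. Writing $U_\nu=[\hat u^0;\dots;\hat u^{h-1}]$, the controller applies and shifts:

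$$u(t)=\hat u^0,\qquad U(t+1)=[\hat u^1;\dots;\hat u^{h-1};\bar u(t)], \tag{3}$$

where $\bar u(t)\in\mathcal U$ is a prescribed sequence.

The closed-loop state is $s=[x;U]$. The signal $w$, its forecasts, $\xi$, and $\bar u$ are exogenous. As usual, contraction compares solutions driven by the same exogenous signals.

## III. MAIN RESULT

### A. Contraction Below the Critical Speed

We first record that distant stages interact weakly.

**Lemma 1.** Under Assumptions 1 and 2, there are $G,\Lambda,\Lambda_x>0$ such that, for all signals, all arguments, and all $i,j<T\le T'$,

$$\Big|\frac{\partial\nabla_iJ_T}{\partial v^j}\Big|\le\Lambda\rho^{|i-j|},\qquad \Big|\frac{\partial\nabla_iJ_T}{\partial x}\Big|\le\Lambda_x\rho^{i}, \tag{4}$$

$$|\nabla_iJ_T|\le G,\qquad |\nabla_iJ_T-\nabla_iJ_{T'}|\le G\rho^{T-i}. \tag{5}$$

*Proof.* Let $y^k=[x^k;v^k]$. The derivative $\partial y^k/\partial v^j$ vanishes for $k<j$, and the assumptions give

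$$|\partial y^k/\partial v^j|\le c\rho^{k-j}\quad(k\ge j),\qquad |\partial y^k/\partial x|\le c\rho^k. \tag{6}$$

Since $\nabla_iJ_T=\sum_{k=i}^{T-1}(\partial y^k/\partial v^i)^\top\nabla\ell(y^k,w^k)$, we obtain (5).

The costates, defined by $p^{T}=0$ and $p^k=\nabla_x\ell+A_k^\top p^{k+1}$, are bounded by Assumption 1. Hence the Hessians $W_k$ of $\ell+(p^{k+1})^\top f$ at $y^k$ are bounded. The Hessian of $J_T$ in $(x,v)$ is $\sum_k(Dy^k)^\top W_kDy^k$, where $Dy^k$ is the Jacobian of $y^k$. By (6), its $(v^i,v^j)$ block is at most $c\sum_{k\ge\max(i,j)}\rho^{2k-i-j}$, and its $(v^i,x)$ block is at most $c\sum_{k\ge i}\rho^{2k-i}$. This gives (4). ∎

Fix any $\Lambda$ for which (4) holds. For $\rho<\theta<1/\rho$, define

$$\lambda(\theta)=\Lambda\sum_{d\in\mathbb Z}\rho^{|d|}\theta^d=\frac{\Lambda(1-\rho^2)}{(1-\rho\theta)(1-\rho/\theta)},\qquad \gamma(\theta)=\frac{(1+\alpha\lambda(\theta))^\nu}{\theta}. \tag{7}$$

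The function $\gamma$ diverges at both ends of this interval, so it has a minimum $\gamma_*$. For $\nu=1$, the condition $\gamma_*<1$ is equivalent to

$$\alpha<\alpha_*:=\max_{1<\theta<1/\rho}\frac{\theta-1}{\lambda(\theta)}. \tag{8}$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\gamma:=\gamma(\theta)<1$ for some $\theta\in(\rho,1/\rho)$. Then, for every horizon $h$ and all exogenous signals, the closed loop (2)–(3) is contracting with factor $\gamma$ in the norm

$$\|s\|_\theta=|x|+\max_{0\le k<h}\theta^k|u^k|.$$

The constant $C_0$ in (1) is independent of $h$ and of the signals. The applied inputs obey the same bound.

*Proof.* Take $t_0=0$ and two solutions. At any point of the computation at time $t$, concatenate the applied inputs $u(0),\dots,u(t-1)$ with the current plan. This gives $v\in\mathcal U^{t+h}$, and $v'$ for the second solution. Likewise, concatenate the past values of $w$ with the current forecast.

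The first $t$ terms of $J_{t+h}(x(0),v)$ do not depend on the plan. Therefore the $k$-th block of $\zeta$ equals $\nabla_{t+k}J_{t+h}(x(0),v)$. Define

$$\Delta=\max_{j}\theta^j|v^j-v'^j|+\frac{\Lambda_x}{\lambda(\theta)}|x(0)-x'(0)|.$$

The sets $\mathcal X$ and $\mathcal U$ are convex, so we may integrate (4) along a segment. Since $\rho\theta<1$, for every $i$ we obtain

$$\begin{aligned}
&\theta^i\big|\nabla_iJ_{t+h}(x(0),v)-\nabla_iJ_{t+h}(x'(0),v')\big|\\
&\quad\le\Lambda\sum_j\rho^{|i-j|}\theta^{i-j}\,\theta^j|v^j-v'^j|+\Lambda_x(\rho\theta)^i|x(0)-x'(0)|\le\lambda(\theta)\Delta .
\end{aligned}$$

The dither is common to both solutions, $\Pi$ is nonexpansive, and past inputs do not change. Thus one iteration multiplies $\Delta$ by at most $1+\alpha\lambda(\theta)$. Step (3) only appends the common entry $\bar u(t)$ to $v$ and $v'$, so it leaves $\Delta$ unchanged.

Consequently $\Delta\le(\gamma\theta)^t\Delta_0$ at the start of time $t$, where $\Delta_0$ is the initial value. Since $u^k(t)=v^{t+k}$,

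$$\theta^k|u^k(t)-u'^k(t)|\le\gamma^t\Delta_0,\qquad |u(t)-u'(t)|\le\theta\gamma^{t+1}\Delta_0 .$$

Finally, (6) gives

$$|x(t)-x'(t)|\le c\rho^t|x(0)-x'(0)|+c\sum_{j<t}\rho^{t-j}\theta\gamma^{j+1}\Delta_0 .$$

Since $\gamma>1/\theta>\rho$, this is at most a constant times $\gamma^t\|s(0)-s'(0)\|_\theta$. ∎

In particular, periodic exogenous signals produce a unique, globally attracting periodic solution. Perturbations of the plant state have an overshoot independent of $h$. A perturbation of the $k$-th planned input carries the weight $\theta^k$, which allows for its growth before it is applied.

**Remark 1.** The number $\lambda(1)$ bounds the Hessian of $J_T$, so $1/\lambda(1)$ is the conventional step size. Substituting $\theta=1+r(1-\rho)$ in (8) gives

$$\frac{\alpha_*\lambda(1)}{1-\rho}\to\max_{0<r<1}r(1-r^2)=\frac{2}{3\sqrt3}\qquad(\rho\to1).$$

The optimizer should thus be no faster than a fixed fraction of the plant's own rate.

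**Remark 2.** An unstable plant is covered if a feedback $k$ is known for which $f(x,k(x)+u,w)$ and the corresponding cost satisfy the assumptions. The set $\mathcal U$ then constrains the correction $u$. Theorem 1 does not contain the result of [4], which treats a continuous-time Newton flow and does not assume a contracting plant.

### B. Optimality of the Contracting Loop

Contraction alone could be achieved by not optimizing at all. The next theorem shows that the slow controller can also be nearly optimal among all admissible input sequences.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\mathcal X$ is bounded, $\mathcal U=[0,1]^m$, and forecasts are exact. Let $\nu=1$. Let $\Pi$ be the reflection into the box, given componentwise by $\Pi(\varphi)=\operatorname{dist}(\varphi,2\mathbb Z)$. Let the dithers be independent Gaussian vectors with mean zero and covariance $2\alpha\tau I_{hm}$.

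For every $\varepsilon\in(0,1/2]$ there are $\tau>0$ and $\alpha_0\in(0,\alpha_*)$ with the following property. For every $\alpha\in(0,\alpha_0]$ there is $h_0$ such that, for all $h\ge h_0$:

1. The closed loop is contracting for every realization of the dither.
2. For all deterministic $s(0)$, $w$, and $\bar u$, and all $T\ge1$,

$$\mathbb E\sum_{t=0}^{T-1}\ell(x(t),u(t),w(t))\le\min_{v\in\mathcal U^T}J_T(x(0),v)+\varepsilon T+ch. \tag{9}$$

For $\alpha=\alpha_0$, both $1/\alpha$ and $h_0$ can be taken at most $\exp\big(c\,\varepsilon^{-2}\log(1/\varepsilon)\big)$.

The proof is in Subsection C. Other boxes reduce to $[0,1]^m$ by rescaling the inputs. The theorem needs no dissipativity, no optimal steady state, and no good initial plan.

**Remark 3.** Some time variation, such as the dither, is necessary. With constant exogenous signals, a contracting loop converges to an equilibrium. It therefore cannot approach the optimal average cost when that cost is below the cost of every steady state.

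**Remark 4.** Given a global solver, one could obtain contraction and near-optimality by planning long blocks in open loop. Theorem 2 obtains both from one gradient evaluation per sample. Its horizon bound is not practical in general, and the problem class includes global minimization of an arbitrary smooth function over a box.

Under the convexity assumption of [4], imposed uniformly in the horizon, a logarithmic horizon suffices.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $\mathcal U$ is bounded, and $\nabla_v^2J_T\succeq\mu I$ for some $\mu>0$ and all $T$, arguments, and signals. Let $\nu=1$ and $\xi=0$, let $\Pi$ be the Euclidean projection, and let forecasts be exact.

There is $\alpha_1\in(0,\alpha_*)$ such that, for all $\alpha\in(0,\alpha_1]$ and all $h$, the closed loop is contracting and

$$|u(t)-v_*^t|\le c\,\alpha^{-1/2}(q^t+q^h),\qquad 0\le t\le T-h.$$

Here $q=1-\alpha\mu/8$, $T\ge h$ is arbitrary, and $v_*$ minimizes $J_T(x(0),\cdot)$ over $\mathcal U^T$.

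The proof is in Subsection D.

### C. Proof of Theorem 2

We follow a block of inputs as it travels through the horizon, and show that its free energy falls nearly to the global minimum of its cost.

Subtracting a function of $w$ from $\ell$, we may assume $0\le\ell\le c$. Fix $x^\circ\in\mathcal X$. For an interval $B$ of times, let $E_B$ be the cost accumulated on $B$, viewed as a function of the inputs on $B$, when the state starts at $x^\circ$.

By (6) and the boundedness of $\mathcal X$, changing the starting state changes the cost on any interval by at most a constant $c_1$.

Let $B$ have length $N$, and split it into intervals $B_i$ of length $b$, where $b$ divides $N$. Then

$$\Big|E_B-\sum_iE_{B_i}\Big|\le c_1N/b. \tag{10}$$

Now vary only the inputs on $B_i$. The cost before $B_i$ is fixed, the cost on $B_i$ is within $c_1$ of $E_{B_i}$, and the cost after $B_i$ varies by at most $c_1$. Hence

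$$E_B-E_{B_i}\ \text{ has oscillation at most }3c_1\text{ in the inputs on }B_i. \tag{11}$$

Let $\mathbb T=\mathbb R/2\mathbb Z$. All densities and integrals on powers of $\mathbb T$ refer to the uniform probability measure. The functions $\hat E=E_B\circ\Pi$ and $\hat E_i=E_{B_i}\circ\Pi$ are Lipschitz. For a smooth positive density $p$ on $\mathbb T^{mN}$, define

$$F(p)=\int(\hat E+\tau\log p)\,p,\qquad \mathcal I(p)=\int|\nabla\hat E+\tau\nabla\log p|^2\,p .$$

Since $\int p\log p\ge0$, the free energy $F(p)$ bounds the mean of $\hat E$ from above.

We use one published inequality. There is an absolute constant $c_0$ such that, for every dimension $d$, every Lipschitz $W$ on $\mathbb T^d$, $\pi\propto e^{-W}$, and every smooth positive density $p$,

$$\int p\log\frac p\pi\le c_0\,e^{\operatorname{osc}W}\int\Big|\nabla\log\frac p\pi\Big|^2p. \tag{12}$$

This is the logarithmic Sobolev inequality on the circle, combined with tensorization and the Holley–Stroock perturbation principle [20], [21, Ch. 5].

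**Lemma 2.** For $0<\tau\le1/2$,

$$F(p)\le\min E_B+\delta N+\Gamma\,\mathcal I(p),$$

where $\delta=c\,(1/b+\tau\log(1/\tau))$ and $\Gamma=e^{cb/\tau}$ do not depend on $N$.

*Proof.* Let $\varphi_i$ denote the variables on $B_i$. Let $p_i$ be the conditional density of $\varphi_i$ given all other variables. Let $\pi_i$ be the corresponding conditional density of the law proportional to $e^{-\hat E/\tau}$.

The chain rule for entropy gives $\int p\log p\le\sum_i\int p\log p_i$, because further conditioning can only increase entropy relative to the uniform law. With (10),

$$F(p)\le c_1N/b+\sum_i\int(\hat E_i+\tau\log p_i)\,p .$$

Put $Z_i=\int e^{-\hat E_i/\tau}d\varphi_i$. By (11), $\hat E_i+\tau\log\pi_i\le-\tau\log Z_i+3c_1$. Therefore

$$F(p)\le4c_1N/b-\tau\sum_i\log Z_i+\tau\sum_i\int p\log\frac{p_i}{\pi_i}. \tag{13}$$

A cube of half-side $\tau$ around a minimizer of $\hat E_i$ has measure $\tau^{mb}$. On this cube, (5) gives $\hat E_i\le\min E_{B_i}+cb\tau$. Thus

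$$-\tau\log Z_i\le\min E_{B_i}+cb\tau\log(1/\tau).$$

Also, $\sum_i\min E_{B_i}\le\min E_B+c_1N/b$ by (10). The first two terms of (13) are therefore at most $\min E_B+\delta N$.

As a function of $\varphi_i$, $\hat E$ has oscillation at most $cb$. Moreover,

$$\tau\nabla_{\varphi_i}\log(p_i/\pi_i)=\nabla_{\varphi_i}\hat E+\tau\nabla_{\varphi_i}\log p .$$

Apply (12) conditionally for each $i$ and sum. The last term of (13) is at most $c_0\tau^{-1}e^{cb/\tau}\mathcal I(p)$, which proves the claim after enlarging $c$. ∎

**Lemma 3.** Let $\alpha,\tau\in(0,1/2]$, $\alpha^{-2/3}\le N\le2\alpha^{-2/3}$, and $h\ge2N$. Let $B=\{a,\dots,a+N-1\}$ with $a\ge h$. The inputs $u_B$ applied on $B$ satisfy

$$\frac{\mathbb E\,E_B(u_B)-\min E_B}{N}\le\delta+\frac{c\,\Gamma\alpha^{1/6}}{\sqrt\tau}+c\log(1/\alpha)\,e^{-\alpha(h-2N)/(2\Gamma)}. \tag{14}$$

*Proof.* **Step 1: unfolding the reflection.** To each scalar entry $u$ of the plan, attach $\varphi\in\mathbb T$ with $\Pi(\varphi)=u$. Set $\varphi=u$ when the entry is created. Write $\varphi=\sigma u$ with $\sigma=\pm1$, choosing $\sigma=1$ if both signs fit. Let $g$ and $\xi$ be the corresponding gradient and dither entries, and update

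$$\varphi^+=\varphi+\sigma(-\alpha g+\xi).$$

Since $\Pi$ is even and 2-periodic, $\Pi(\varphi^+)$ is the entry produced by (2). The signs depend only on the past, so the variables $\sigma\xi$ are again independent Gaussians, independent of the past.

From now on, $\varphi$, $\sigma$, and $g$ collect the entries with times in $B$, and products with $\sigma$ are componentwise. All these entries are updated at each $t$ with $a+N-h\le t\le a$. We study the steps

$$t_1\le t<a,\qquad t_1=a+2N-h,$$

each of which is preceded by at least $N$ updates of the whole block. Interpolate such a step by

$$\varphi_r=\varphi_0-r\,\sigma g+\sqrt{2\tau}\,\beta_r,\qquad0\le r\le\alpha,$$

where $\beta$ is a standard Brownian motion independent of the past.

**Step 2: dissipation.** The density $p_r$ of $\varphi_r$ is a mixture of heat kernels. It is smooth and positive, and for $r>0$ it satisfies

$$\partial_rp_r=\nabla\cdot\big(p_r\bar g+\tau\nabla p_r\big),\qquad \bar g(\varphi)=\mathbb E[\sigma g\mid\varphi_r=\varphi].$$

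Because $g$ and $p_0$ are bounded, $p_r$ stays bounded and tends to $p_0$ in $L^1$ as $r\downarrow0$. Hence $F(p_r)$ is continuous on $[0,\alpha]$. Integration by parts, followed by Young's and Jensen's inequalities, gives

$$\begin{aligned}
\frac{d}{dr}F(p_r)&=-\int(\nabla\hat E+\tau\nabla\log p_r)\cdot(\bar g+\tau\nabla\log p_r)\,p_r\\
&\le-\tfrac12\mathcal I(p_r)+\tfrac12\,\mathbb E|\sigma g-\nabla\hat E(\varphi_r)|^2 .
\end{aligned} \tag{15}$$

**Step 3: the drift error.** We have

$$\begin{aligned}
\sigma g-\nabla\hat E(\varphi_r)={}&\sigma\big(g-\nabla E_B(\Pi\varphi_0)\big)\\
&+\sigma\big(\nabla E_B(\Pi\varphi_0)-\nabla E_B(\Pi\varphi_r)\big)\\
&+\big(\sigma-\Pi'(\varphi_r)\big)\nabla E_B(\Pi\varphi_r).
\end{aligned}$$

In the first term, the two gradients differ only in the state at time $a$ and in the continuation of the cost beyond $B$. By (4) and (5), the block for time $k$ is at most $c(\rho^{k-a}+\rho^{a+N-k})$. The squared norm of this term is thus at most $c$.

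The second term has mean square at most $\lambda(1)^2\,\mathbb E|\varphi_r-\varphi_0|^2\le cN\alpha$.

A coordinate of the third term is at most $2G$ in absolute value. It vanishes unless that coordinate of $\varphi_0$ is within $\alpha^{1/3}$ of an integer, or moves by more than $\alpha^{1/3}$. By Chebyshev's inequality, the latter event has probability at most $c\alpha^{1/3}$.

For the former event, write the coordinate as a sum of three parts: its value $N$ steps earlier, an independent Gaussian of variance $2\alpha\tau N\ge2\tau\alpha^{1/3}$, and a drift of size at most $G\alpha N\le2G\alpha^{1/3}$. The sum of the first two parts has density at most $c\tau^{-1/2}\alpha^{-1/6}$ on $\mathbb T$. The event forces this sum to lie within $(1+2G)\alpha^{1/3}$ of an integer. Its probability is therefore at most $c\tau^{-1/2}\alpha^{1/6}$.

Combining the three terms and using $1/N\le\alpha^{2/3}$,

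$$\mathbb E|\sigma g-\nabla\hat E(\varphi_r)|^2\le N\eta,\qquad\eta=c\,\tau^{-1/2}\alpha^{1/6}. \tag{16}$$

**Step 4: integration.** Put $D=(F-\min E_B)/N-\delta$. Lemma 2, (15), and (16) give

$$\frac{dD}{dr}\le-\frac{D}{2\Gamma}+\frac\eta2 .$$

At time $t_1$, the block has just received Gaussian noise, so its density is at most $(c/\sqrt{\alpha\tau})^{mN}$. Hence $D\le c\log(1/\alpha)$ at that time. The steps from $t_1$ to $a-1$ have total duration $\alpha(h-2N)$. At the start of time $a$, we therefore have

$$D\le\Gamma\eta+c\log(1/\alpha)\,e^{-\alpha(h-2N)/(2\Gamma)} .$$

Since $F$ bounds the mean cost, this proves (14) for the inputs planned at the start of time $a$.

Each entry receives at most $N$ more updates before it is applied. These move it by at most $G\alpha N+\sqrt{2\alpha\tau N}\le c\alpha^{1/6}$ in mean. By (5), the mean of $E_B$ changes by at most $cN\alpha^{1/6}$. This is absorbed in (14), because $\Gamma\ge1$. ∎

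*Proof of Theorem 2.* Choose the parameters in the following order, with sufficiently large constants $c$.

First take $b=\lceil c/\varepsilon\rceil$ and $\tau=\varepsilon/(c\log(1/\varepsilon))$, so that $\tau\le1/2$ and $\delta\le\varepsilon/4$. Then $\Gamma\le\exp(c\,\varepsilon^{-2}\log(1/\varepsilon))$.

Next take $\alpha_0=(\varepsilon\sqrt\tau/(c\Gamma))^6$, so that $\alpha_0<\min\{\alpha_*,1/2\}$, $\alpha_0^{-2/3}\ge b$, and $2c_1\alpha_0^{2/3}\le\varepsilon/4$, and so that the second term of (14) is at most $\varepsilon/4$ for all $\alpha\le\alpha_0$.

For $\alpha\le\alpha_0$, let $N$ be a multiple of $b$ in $[\alpha^{-2/3},2\alpha^{-2/3}]$, and take

$$h_0=2N+\Big\lceil\frac{2\Gamma}{\alpha}\log\frac{c\log(1/\alpha)}{\varepsilon}\Big\rceil .$$

For $h\ge h_0$, the third term of (14) is at most $\varepsilon/4$. These choices satisfy the stated bounds at $\alpha=\alpha_0$.

Claim 1 follows from Theorem 1, since the reflection is nonexpansive.

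For claim 2, cover $\{h,\dots,T-1\}$ by consecutive blocks of length $N$, leaving fewer than $N$ times over. On each block $B$, the closed-loop cost is at most $E_B(u_B)+c_1$. The cost of any comparison sequence $v$ on $B$ is at least $\min E_B-c_1$. By Lemma 3, the expected excess on $B$ is at most $3\varepsilon N/4+2c_1\le\varepsilon N$. At most $h+N\le2h$ times remain uncovered, and each contributes at most $c$. Summation gives (9). ∎

### D. Proof of Theorem 3

Contraction follows from Theorem 1. For the error bound, let $e^k=u^k(t)-v_*^{t+k}$ be the error of the plan, and define

$$Q=\operatorname{diag}(q^kI_m)_{k=0}^{h-1},\qquad S=|Qe|,\qquad P=\sum_{j<t}\rho^{t-j}|u(j)-v_*^j| .$$

Optimality gives $v_*^j=\Pi(v_*^j-\alpha\nabla_jJ_T(x(0),v_*))$. Use the concatenated sequence from the proof of Theorem 1 and integrate the Hessian along the segment joining it to $v_*$. By Lemma 1, the error $\hat e$ after the iteration satisfies

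$$|\hat e^k|\le\big|\big((I-\alpha\bar H)e\big)^k\big|+\alpha\Lambda\rho^kP+\alpha G\rho^{h-k}.$$

Here $\bar H$ is symmetric, $\mu I\preceq\bar H\preceq\lambda(1)I$, and its blocks are bounded by $\Lambda\rho^{|i-j|}$.

For small $\alpha$, we have $q\ge\sqrt\rho$ and $\alpha\lambda(1)\le1$, and the Schur test gives

$$|Q\bar HQ^{-1}-\bar H|\le\Lambda\sum_{d\in\mathbb Z}\rho^{|d|}|q^d-1|\le\mu/2 .$$

Thus $\hat S:=|Q\hat e|\le(1-\alpha\mu/2)S+c\alpha(P+q^h)$. By convexity of the square,

$$\hat S^2\le(1-\alpha\mu/2)S^2+c\alpha(P^2+q^{2h}).$$

For $t<T-h$, the shift (3) yields

$$S(t+1)^2\le q^{-2}\big(\hat S^2-|\hat e^0|^2\big)+cq^{2h},$$

$$P(t+1)^2=\rho^2\big(P+|\hat e^0|\big)^2\le\rho P^2+\frac{|\hat e^0|^2}{1-\rho}.$$

Set $Y=S^2+(1-\rho)P^2$. The terms in $|\hat e^0|^2$ have a nonpositive sum. We also have $1-\alpha\mu/2\le q^4$, and $\rho+c\alpha/(1-\rho)\le q^2$ for small $\alpha$. Therefore

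$$Y(t+1)\le q^2Y(t)+cq^{2h}.$$

Since $Y(0)\le c/(1-q^2)$, we obtain $Y(t)\le c\alpha^{-1}(q^{2t}+q^{2h})$. The claim follows from $|u(t)-v_*^t|=|\hat e^0|\le\hat S$. ∎

## IV. Verification of Sharpness

### A. Problem Setting

Given $\rho\in(0,1)$ and $\Lambda>0$, consider

$$f(x,u)=\rho x+u,\qquad\ell(x,u)=-\tfrac12(1-\rho^2)\Lambda x^2, \tag{17}$$

with $\mathcal U=[-1,1]$ and $\mathcal X=[-\frac1{1-\rho},\frac1{1-\rho}]$. Let $\Pi$ be the projection, and let $\xi=0$ and $\bar u=0$.

Assumptions 1 and 2 hold. The Hessian of $J_T$ in $v$ is $-K$, where

$$K_{ij}=\Lambda\rho^{|i-j|}\big(1-\rho^{2(T-1-\max(i,j))}\big). \tag{18}$$

Thus (4) holds with the given $\Lambda$.

Exactly solved MPC is not contracting for this problem at any $h\ge2$. For $x>0$, the plan with all entries equal to $1$ maximizes every $|x^k|$, so the optimal input is $1$. By symmetry, both endpoints of $\mathcal X$ are closed-loop equilibria.

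### B. Instability Above the Critical Speed

**Theorem 4.** For problem (17), the closed loop is contracting for every $h$ if $\gamma_*<1$. If $\gamma_*>1$, the origin is an unstable equilibrium for all sufficiently large $h$, and the closed loop is not contracting.

*Proof.* The first claim is Theorem 1. Suppose $\gamma_*>1$.

Near the origin the constraints are inactive. The closed loop is then linear, and its matrix has nonnegative entries. Its plan-to-plan block is

$$R_h=\Sigma(I+\alpha K)^\nu,$$

where $K$ is given by (18) with $T=h$, and $(\Sigma U)^k=u^{k+1}$ is the shift with zero padding.

Center the indices at $\lfloor h/2\rfloor$ and let $h\to\infty$. The entries of $\Sigma$ and $K$ converge to those of bi-infinite Toeplitz matrices. Let $R$ be the corresponding product, and write $(Re)_k=\sum_da_de_{k-d}$. All $a_d$ are positive. Applying $R$ to $e_k=\theta^{-k}$ gives

$$\sum_da_d\theta^d=\gamma(\theta).$$

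Let $\theta_*$ minimize $\gamma$. The numbers $a_d\theta_*^d/\gamma_*$ form a probability distribution on $\mathbb Z$ with full support and exponential tails. Its mean is zero because $\gamma'(\theta_*)=0$.

By the local limit theorem [22, Ch. 3], a random walk with such increments is at zero after $j$ steps with probability asymptotic to a positive multiple of $j^{-1/2}$. This probability equals $\gamma_*^{-j}(R^j)_{00}$. Hence $(R^j)_{00}>1$ for some $j$.

All entries are nonnegative, so Fatou's lemma shows that the central diagonal entry of $R_h^j$ exceeds $1$ for all large $h$. The same holds for that diagonal entry in the $j$-th power of the full closed-loop matrix. Its spectral radius therefore exceeds $1$. ∎

For example, let $\rho=1/2$, $\Lambda=1$, and $\alpha=0.1$. Then $\lambda(1)=3$ and $\lambda(3/2)=9/2$.

- With $\nu=1$, we have $\gamma(3/2)=29/30$, so the loop is contracting at every horizon.
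- With $\nu=2$, the numerator of $\gamma(\theta)$ is at least $1.3^2>3/2$ for $\theta\le3/2$, and at least $1.45^2>2$ for $3/2\le\theta<2$. Hence $\gamma_*>1$.

In this example, a second iteration per sample destroys contraction at all long horizons.

## V. Conclusion

For contracting plants with bounded derivatives, shifted projected-gradient MPC is contracting whenever its optimizer is below a critical speed. This holds without convexity of the cost and at every horizon, and the speed is exact in the worst case. With a bounded state set, box constraints, and exact forecasts, a small dithered step and a long horizon also make the same controller globally near-optimal in expected average cost.

The price is a weak reaction to unforeseen disturbances and, for nonconvex costs, a possibly very long horizon. Hard state constraints and unstable plants without a known contracting feedback are not covered.
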